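\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Om}{\Omega}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
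\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title{Generic localization for non-convex nonlocal optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}
We study optimal control problems in which a distributed force acts on a clamped body, and the state is a global minimizer of a non-convex energy of the nonlocal gradient $D^s_\de$. Cueto and Siktar left open whether these problems converge to their local counterparts. We consider densities $W+a\Phi$, where $\Phi$ is a strictly convex term such as $|A|^p$, and $W$ is either quasiconvex with $p$-growth or belongs to a class of stored energies that may blow up under compression. The controls lie in a box with non-empty interior, dilated by a factor $\theta$. For all $(a,\theta)\in(0,\infty)^2$ outside countably many Lipschitz curves, which do not depend on the cost, we prove that optimal values converge and optimal pairs converge strongly along subsequences, as $\de\to0$, as $s\to1$, or both. This covers almost every member of a two-parameter family of Mooney--Rivlin materials. In either limit, convergence can fail along a whole curve. For $C^2$ densities with controlled $p$-growth, $p\ge2$, and Lipschitz costs, the optimal values converge at an algebraic rate for almost every $(a,\theta)$.

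\section{Introduction}\label{sec:intro}

The subject of this paper is the local limit of the optimal control problems
\begin{equation}\label{eq:intro}
\begin{cases}
\min\{\cF(u,g)\ |\ (u,g)\in H^{s,p,\de}_0(\Om_{-\de};\R^n)\times Z_{\rm ad}\},\\[2pt]
u\in\argmin\limits_{v}\ \displaystyle\int_\Om \big(E(x,v,D^s_\de v)-g\cdot v\big)\,dx .
\end{cases}
\end{equation}
Here $D^s_\de$ is the nonlocal gradient of Bellido, Cueto and Mora-Corral \cite{BCM23}, with fractional order $s\in(0,1)$ and \textbf{horizon} $\de>0$. The control $g$ is a body force subject to box constraints, and the displacement $u$ vanishes on a collar around $\partial\Om$. The density $E$ is quasiconvex or polyconvex, as in nonlocal hyperelasticity \cite{BCM24,CKS23}. We ask whether \eqref{eq:intro} converges, as $\de\to0^+$ or $s\to1^-$, to the problem with $\nabla$ in place of $D^s_\de$.

Problem \eqref{eq:intro} was introduced by Cueto and Siktar \cite{CS}, following work on the control of linear peridynamics \cite{MSS}. They proved existence of solutions and treated both limits for the nonlocal $p$-Laplacian. For quasiconvex densities with $p$-growth they showed, using the $\Gamma$-convergence results of \cite{CKS23,CKS25}, that limits of optimal pairs are admissible for the local problem. The optimality of these limits remained open. The difficulty is that a load may have several minimizing states, and the one preferred by the cost need not be a limit of nonlocal minimizers. Uniqueness of the minimizer for generic loads does not settle the matter, since an optimal load has no reason to be generic.

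The same difficulty is known in the control of local hyperelasticity \cite{LSW,SS} and in bilevel optimization \cite{LM,Roy}. The usual remedies are to assume that an optimal state can be approximated, or to change the constraint. In the nonlocal setting, Siktar \cite{Sik} obtained convergence after replacing minimizers by $\ep$-minimizers with a fixed $\ep>0$. We keep the exact constraint.

We write $E=W+a\Phi$, where $\Phi$ is a fixed strictly convex term, for instance the neo-Hookean term $|I+A|^2$, and $a>0$ is its modulus. We take $Z_{\rm ad}=Z_\theta$, a box with non-empty interior in $L^\infty$, dilated by $\theta>0$ about an interior point. On Lipschitz domains we prove the following.
\begin{itemize}
\item \emph{Localization holds outside countably many curves} (Theorem \ref{th:main}). Let $W$ be quasiconvex with $p$-growth, or a stored energy satisfying \ref{H2} below. There is a set $\Sigma\subset(0,\infty)^2$, covered by countably many Lipschitz curves, such that for $(a,\theta)\notin\Sigma$ the whole admissible set of \eqref{eq:intro} converges to the local one. Optimal values and, along subsequences, optimal pairs then converge for all costs with natural growth. The simultaneous limit $(s,\de)\to(1,0)$ is included.
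\item \emph{Mooney--Rivlin materials are covered} (Corollary \ref{cor:MR}). For a fixed box with $0$ in its interior, the conclusion holds for $a|Y|^2+b\,(|\cof Y|^2+T(\det Y))$, $Y=I+D^s_\de u$, for almost all moduli $(a,b)$. Here $T$ is as in Example \ref{ex:MR} and blows up as $\det Y\to0$.
\item \emph{There is an algebraic rate almost everywhere} (Theorem \ref{th:rate}). For $C^2$ quasiconvex densities with controlled $p$-growth, $p\ge2$, and Lipschitz costs, the error in the optimal value is $O(\de^\gamma)$, respectively $O((1-s)^\gamma)$, for almost every $(a,\theta)$. The exponent $\gamma>0$ is locally uniform in $(a,\theta)$. Neither uniqueness nor regularity of the states is assumed.
\item \emph{The exceptional curves are really there} (Propositions \ref{pr:ex1} and \ref{pr:ex2}). In each of the two limits, the optimal values can fail to converge along a whole curve of parameters.
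\end{itemize}
Thus the question of \cite{CS} has a negative answer in general, and a positive answer outside a set whose dimension cannot be lowered. Simultaneous limits and rates were also raised in \cite{CS}. The rates of \cite{HST} are much more precise than ours, but concern well-posed linear problems.

The main idea is that the control can select the state. Suppose that $u$ minimizes the local energy with modulus $a$ and load $g$. Raise the modulus by $\tau$, and add to the load $\tau$ times a smooth approximation of $-\dive D\Phi(\nabla u)$. Then \emph{every} minimizer of the new energy is close to $u$, however small $\tau$ is. Hence a state that cannot be selected at $(a,\theta)$ can be selected, to a given accuracy, throughout a small cone with vertex $(a,\theta)$. This confines the bad parameters to Lipschitz curves.

Several ingredients have classical sources. Linear tilts and slices are used as in Stegall's variational principle \cite{Ste}. Trading monotonicity in a parameter for an almost-everywhere statement goes back to Struwe \cite{Str}, and the covering resembles that of the singular set of a convex function \cite{Zaj}. We use the translation operators of \cite{BCM23,CKS23} throughout. The $\Gamma$-convergence theorems in \cite{BCM21,CKS23,CKS25} assume upper growth bounds, so we construct recovery sequences that need none. The rate also requires a fractional differentiability estimate, which we derive from Evans' Caccioppoli inequality \cite{Ev}. It is of the same nature as the singular set estimates of \cite{KM,DKMS}, and we claim no novelty for it beyond the global form for approximate minimizers.

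Section \ref{sec:prelim} fixes notation and collects estimates that are uniform in $s$ and $\de$. Section \ref{sec:control} states the control problems and proves the selection theorem. Section \ref{sec:asym} treats the local limit: energies in Subsection \ref{ss:gamma}, states and controls in Subsection \ref{ss:conv}, rates in Subsection \ref{ss:rate}, and counterexamples in Subsection \ref{ss:fail}. Section \ref{sec:concl} lists some remaining questions.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Basic definitions}

Let $\Om\subset\R^n$ be a bounded Lipschitz domain and $\Om_{-\de}:=\{x\in\Om:\dist(x,\partial\Om)>\de\}$. We fix $p\in(1,\infty)$, $s_0\in(0,1)$, and $q\in[p,\infty)$ with $1/q\ge 1/p-s_0/n$, so that the Bessel potential space $H^{s_0,p}(\R^n)$ embeds in $L^q(\R^n)$. States and controls take values in $\R^n$ and are extended by zero. We write $\|\cdot\|_r$ for the norm of $L^r(\R^n)$, $\langle g,u\rangle=\int_\Om g\cdot u$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. The symbol $\simeq$ denotes two-sided bounds with positive constants.

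\begin{assumption}[Kernels]
The cut-off $w(x)=\bar w(|x|)$ is smooth, non-negative and radially non-increasing. It equals $1$ near the origin and is supported in $\overline{B(0,b_0)}$ with $b_0<1$. For $s\in[s_0,1)$ and $\de,\kappa>0$ we use the kernel
\[
\rho(x):=\kappa\,c_s\,\de^{s-1}\frac{w(x/\de)}{|x|^{n+s-1}},\qquad\text{where}\quad c_s\int_{\R^n}\frac{w(x)}{|x|^{n+s-1}}\,dx=n .
\]
\end{assumption}

The \textbf{nonlocal gradient} of a smooth function is
\[
D^s_\de u(x):=\int_{\R^n}\frac{u(x)-u(y)}{|x-y|}\otimes\frac{x-y}{|x-y|}\,\rho(x-y)\,dy .
\]

\begin{definition}[Localizing sequence]
A sequence $(s_j,\de_j,\kappa_j)$ with $s_j\in[s_0,1)$ is \textbf{localizing}, with limit domain $\tOm$ and small parameter $\omega_j$, in either of the following cases.
\begin{enumerate}[label=\textbf{L\arabic*}]
\item\label{L1} $\de_j\to0$ and $\kappa_j=1$. Here $\tOm:=\Om$ and $\omega_j:=\de_j$.
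\item\label{L2} $\de_j=\de$ is fixed, $s_j\to1$ and $|\kappa_j-1|\le C(1-s_j)$. Here $\tOm:=\Om_{-\de}$, which we assume to be a non-empty Lipschitz domain, and $\omega_j:=1-s_j$.
\end{enumerate}
\end{definition}

Case \ref{L1} contains the vanishing horizon limit of \cite{CS} and the simultaneous limit. Case \ref{L2} contains the limit $s\to1^-$ of \cite{CS}, where $\kappa=c_{n,s}\de^{1-s}/c_s$ with the Riesz constant $c_{n,s}$. Indeed, both $c_{n,s}$ and $c_s$ equal $(1-s)|B(0,1)|^{-1}(1+O(1-s))$. In both cases $(1-s_j)\de_j+|\kappa_j-1|\le C\omega_j$. We write $D_j$ for the $j$-th nonlocal gradient. Constants never depend on $j$.

\subsection{Functional analytic framework}

The function $Q^s(x):=c_s\int_{|x|}^\infty\bar w(r)r^{-n-s}dr$ is a probability density supported in $\overline{B(0,b_0)}$. By \cite[(2.2)]{CKS25},
\[
D_ju=\nabla\cQ_ju,\qquad \cQ_ju:=\kappa_j\,\de_j^{-n}Q^{s_j}(\cdot/\de_j)*u .
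\]
The state spaces are
\[
X_j:=\{u\in L^p:\ u=0\text{ a.e. outside }\Om_{-\de_j},\ \cQ_ju\in W^{1,p}\},\qquad X:=W^{1,p}_0(\tOm;\R^n).
\]
By mollification, $X_j$ is the space $H^{s_j,p,\de_j}_0(\Om_{-\de_j};\R^n)$ of \cite{CS}. For $u\in X_j$ the function $\cQ_ju$ has compact support in $\Om$. Since $\tOm$ is Lipschitz, $X$ consists of the functions in $W^{1,p}(\R^n)$ that vanish a.e.\ outside $\tOm$. We include the local model as $j=\infty$, with $X_\infty=X$, $\cQ_\infty={\rm id}$ and $D_\infty=\nabla$, and usually drop the index $\infty$.

For each fixed $s$ it is known that $\widehat{Q^s}>0$ and that $\widehat{Q^s}(\xi)\simeq|\xi|^{s-1}$ for large $|\xi|$; see \cite{BCM23} and \cite[Lemma 2.6]{CKS25}. We need bounds that track the dependence on $s$.

\begin{lemma}\label{le:symbol}
Let $P^s:=1/\widehat{Q^s}$ and $\alpha:=1-s$. Uniformly in $s\in[s_0,1)$,
\[
0<P^s(\xi)\le C\langle\xi\rangle^{\alpha},\qquad |\partial^\beta P^s(\xi)|\le C_\beta\,\alpha\,\langle\xi\rangle^{\alpha-|\beta|}\quad\text{for }|\beta|\ge1 .
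\]
\end{lemma}

\begin{proof}
Put $\psi_s(x):=(c_s/\alpha)\int_{|x|}^\infty|\bar w'(r)|r^{\alpha-n}dr$. As $\bar w'$ has compact support in $(0,1)$, these functions are supported in $B(0,1)$ and bounded in every $C^k$, uniformly in $s$. Fubini's theorem and an integration by parts give $Q^s(x)=\alpha\int_0^1t^{\alpha-1-n}\psi_s(x/t)\,dt$. Hence $\widehat{\psi_s}(0)=1$ and
\[
\widehat{Q^s}(\xi)=\alpha\int_0^1t^{\alpha-1}\widehat{\psi_s}(t\xi)\,dt .
\]
Differentiating, and using the rapid decay of the derivatives of $\widehat{\psi_s}$, we get $|\partial^\beta\widehat{Q^s}|\le C_\beta\alpha\langle\xi\rangle^{-\alpha-|\beta|}$ for $|\beta|\ge1$.

The same formula gives $\widehat{Q^s}=1+O(\alpha)$ for $|\xi|\le1$ and, uniformly for $|\xi|\ge1$,
\[
|\xi|^\alpha\widehat{Q^s}(\xi)=\alpha\int_0^{|\xi|}t^{\alpha-1}\widehat{\psi_s}(te_1)\,dt=1+O(\alpha).
\]
So $\widehat{Q^s}\ge c\langle\xi\rangle^{-\alpha}$ when $\alpha$ is below some $\alpha_1>0$. For the remaining $\alpha$, the function $\langle\xi\rangle^\alpha\widehat{Q^s}(\xi)$ extends continuously to $(\alpha,|\xi|)\in[\alpha_1,1-s_0]\times[0,\infty]$, and it is positive there by the facts quoted above. The lower bound is therefore uniform, and the chain rule concludes the proof.
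\end{proof}

Let $\cP_j$ be the Fourier multiplier with symbol $\kappa_j^{-1}P^{s_j}(\de_j\xi)$. It is the inverse of $\cQ_j$ on tempered distributions.

\begin{lemma}\label{le:P}
Along a localizing sequence the following hold.
\begin{enumerate}[label=\alph*)]
\item $\|\cP_jv-v\|_p+\|\cQ_jv-v\|_p\le C\omega_j\|v\|_{W^{1,p}}$ and $\|\cP_jv\|_{H^{s_0,p}}\le C\|v\|_{W^{1,p}}$.
\item If $v_j\to v$ in $W^{1,p}(\R^n)$, then $\cP_jv_j\to v$ in $L^q$.
\item Let $f\in L^1$ have compact support and let $d>0$. On $\{\dist(\cdot,\supp f)>d\}$ the distribution $\cP_jf$ is a $C^1$ function, and $|\cP_jf|+|\nabla\cP_jf|\le C_d\,\omega_j\|f\|_1$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Since $P^s(0)=1$, Lemma \ref{le:symbol} gives $|\partial^\beta(P^s-1)|\le C_\beta\alpha|\xi|^{1-|\beta|}$ for every $\beta$. Thus $(P^s(\xi)-1)\xi/|\xi|^2$ satisfies Mihlin's condition with constant $C\alpha$. By scaling, the multiplier $P^s(\de\xi)-1$ maps $v$ to a function of $L^p$ norm at most $C\alpha\de\|\nabla v\|_p$. This bounds $\cP_jv-v$, and also $\cQ_jv-v=\cQ_j(v-\cP_jv)$. The last estimate holds because $P^{s_j}(\de_j\xi)\langle\xi\rangle^{s_0-1}$ satisfies Mihlin's condition uniformly in $j$.

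b) By a), the operators $\cP_j:W^{1,p}\to L^q$ are uniformly bounded, and $\cP_jv\to v$ in $W^{1,p}$ for $v\in C_c^\infty$. The claim follows by density.

c) Let $k_s$ be the inverse Fourier transform of $P^s$. For $|\beta|\le1$, the derivatives of order $n+1+|\beta|$ of $\xi^\beta P^s$ are bounded by $C\alpha\langle\xi\rangle^{-n-s_0}$, which is integrable. So $k_s$ is $C^1$ away from $0$, with $|\partial^\beta k_s(x)|\le C\alpha|x|^{-n-1-|\beta|}$. The kernel $\de^{-n}k_s(\cdot/\de)$ obeys the same bound with $\alpha\de$ in place of $\alpha$.
\end{proof}

For $u_j\in X_j$ and $u\in X$ we write $u_j\Rightarrow u$ if $\cQ_ju_j\to u$ in $W^{1,p}$. By Lemma \ref{le:P} this implies
\[
u_j\to u\ \text{ strongly in }L^q,\qquad D_ju_j\to\nabla u\ \text{ strongly in }L^p .
\]

We will also push functions into $\tOm$. Patching together the inward directions of the boundary charts gives $\zeta\in C_c^\infty(\R^n;\R^n)$ such that, for small $t>0$, the map $\Psi_t:={\rm id}+t\zeta$ is a diffeomorphism with $2$-Lipschitz inverse, and
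\begin{equation}\label{eq:push}
\Psi_t\big(\tOm+B(0,t)\big)\subset\tOm,\qquad \|f\circ\Psi_t^{-1}-f\|_{W^{k,p}}\le Ct\|f\|_{W^{k+1,p}}\quad(k=0,1).
\end{equation}

\subsection{Energies}

Fix $\mu\ge0$ and $A_0\in\R^{n\times n}$, and put
\[
\Phi(A):=(\mu^2+|A_0+A|^2)^{p/2},\qquad R(v):=\int_\Om\Phi(\nabla v)\,dx .
\]
On $W^{1,p}_0(\Om)$ the functional $R$ is coercive, strictly convex and differentiable. Uniform convexity of $L^p$, applied to $(\mu,A_0+\nabla v)$, shows that
\begin{equation}\label{eq:RR}
v_k\rightharpoonup v\text{ in }W_0^{1,p}(\Om)\ \text{ and }\ R(v_k)\to R(v)\quad\text{imply}\quad v_k\to v\text{ in }W^{1,p}.
\end{equation}

\begin{assumption}[Energy density]\label{as:W}
The density $W$ satisfies one of the following.
\begin{enumerate}[label=\textbf{H\arabic*}]
\item\label{H1} $W:\Om\times\R^n\times\R^{n\times n}\to\R$ is a Carath\'eodory function, quasiconvex in the last variable, with $-C\le W(x,u,A)\le C(1+|u|^p+|A|^p)$.
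\item\label{H2} $W(x,u,A)=\widetilde W(I+A)$, where $\widetilde W:\R^{n\times n}\to[0,\infty]$ is continuous and $\widetilde W(I)<\infty$. The functional $v\mapsto\int_\Om\widetilde W(I+\nabla v)$ is sequentially weakly lower semicontinuous on $W^{1,p}_0(\Om)$. Moreover, for all $Y$ and all $B_1,B_2$ in a neighborhood of $I$,
\begin{equation}\label{eq:ball}
\widetilde W(B_1YB_2)\le C\big(1+\widetilde W(Y)\big).
\end{equation}
\end{enumerate}
\end{assumption}

Conditions like \eqref{eq:ball} are due to Ball \cite{Ball02}. They are compatible with blow-up under compression.

\begin{example}[Mooney--Rivlin materials]\label{ex:MR}
Let $n=3$, $p=2$, $\Phi(A)=|I+A|^2$ and $\widetilde W(Y)=|\cof Y|^2+T(\det Y)$. Here $T:\R\to[0,\infty]$ is convex, continuous, finite exactly on $(0,\infty)$ and superlinear at $+\infty$, and $T(\lambda t)\le C(1+T(t))$ for $\lambda\in[1/2,2]$. One may take $T(t)=t^2-\log t$. Then \ref{H2} holds, the lower semicontinuity being Ball's theorem \cite{Ball77}.
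\end{example}

Under Assumption \ref{as:W}, if $u_k\to u$ in $L^p$ and $v_k\rightharpoonup v$ in $W^{1,p}_0(\Om)$, then
\begin{equation}\label{eq:lsc}
\int_\Om W(x,u,\nabla v)\,dx\le\liminf_{k\to\infty}\int_\Om W(x,u_k,\nabla v_k)\,dx .
\end{equation}
Under \ref{H1} this is \cite[Theorem 3.7]{FM}, and under \ref{H2} it is part of the hypothesis. For $j\in\N\cup\{\infty\}$, $a>0$ and $g\in L^\infty(\Om;\R^n)$ we define
\[
\cW^j_{a,g}(u):=\int_\Om\big(W(x,u,D_ju)+a\Phi(D_ju)\big)dx-\langle g,u\rangle,\qquad M_j(a,g):=\argmin_{X_j}\cW^j_{a,g}.
\]
For $j=\infty$, integrating over $\tOm$ instead of $\Om$ would only change the energy by a constant.

\section{Optimal control}\label{sec:control}

\subsection{The controls, the cost and existence of solutions}

\begin{assumption}[Controls and cost]\label{as:cost}
\leavevmode
\begin{enumerate}
\item There are $g_0,\mathfrak a,\mathfrak b\in L^\infty(\Om;\R^n)$ and $r_0>0$, with $\mathfrak a_i\le-r_0$ and $\mathfrak b_i\ge r_0$ for all $i$, such that for $\theta>0$
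\[
Z_\theta:=\{g_0+\theta f\ :\ \mathfrak a_i\le f_i\le\mathfrak b_i\text{ a.e. in }\Om,\ i=1,\dots,n\}.
\]
\item The cost is
\[
\cF_j(u,g):=\int_\Om F(x,u,D_ju)\,dx+\int_\Om\Lambda|g|^{p'}dx .
\]
Here $\Lambda\in L^\infty(\Om)$ has a positive lower bound, and $F$ is a Carath\'eodory function with $|F(x,u,A)|\le F_0(x)+C(|u|^q+|A|^p)$ for some $F_0\in L^1(\Om)$.
\end{enumerate}
\end{assumption}

No convexity of $F$ is required. Every box with non-empty interior in $L^\infty$ is of the form $Z_1$. We will use that
\begin{equation}\label{eq:box}
Z_\theta+h\subset Z_{\theta'}\qquad\text{whenever }\theta'\ge\theta+\|h\|_\infty/r_0 .
\end{equation}
Assumptions \ref{as:W} and \ref{as:cost} are in force from now on.

\begin{problem}[Nonlocal and local control problems]\label{pb}
For $j\in\N\cup\{\infty\}$ and $a,\theta>0$, find a pair attaining
\[
m_j(a,\theta):=\min_{\cK_j(a,\theta)}\cF_j,\qquad \cK_j(a,\theta):=\{(u,g):\ g\in Z_\theta,\ u\in M_j(a,g)\}.
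\]
\end{problem}

In Problem \ref{pb} the controller may choose among the minimizers. We also consider the \textbf{worst-case value}, in which the least favorable minimizer occurs:
\[
\overline m_j(a,\theta):=\inf_{g\in Z_\theta}\ \sup_{u\in M_j(a,g)}\cF_j(u,g)\ \ge\ m_j(a,\theta).
\]

Lemma \ref{le:P} a) and Poincar\'e's inequality give $\|u\|_{H^{s_0,p}}\le C\|D_ju\|_p$ on $X_j$. Hence, for $g\in Z_\theta$,
\begin{equation}\label{eq:apriori}
\cW^j_{a,g}(u)\le\cW^j_{a,g}(0)+1\quad\text{implies}\quad\|\cQ_ju\|_{W^{1,p}}+\|u\|_{H^{s_0,p}}\le C,
\end{equation}
with $C$ locally uniform in $(a,\theta)\in(0,\infty)^2$. Existence now follows as in \cite{CS}. We record it together with a compactness property.

\begin{proposition}[Existence]\label{pr:exist}
Fix $j\in\N\cup\{\infty\}$. The sets $M_j(a,g)$ are non-empty. Suppose that $(a_k,\theta_k)\to(a,\theta)\in(0,\infty)^2$ and $(u_k,g_k)\in\cK_j(a_k,\theta_k)$. Then, along a subsequence, $g_k\rightharpoonup g$ in $L^{p'}$, $u_k\to u$ in $L^q$ and $D_ju_k\to D_ju$ in $L^p$, with $(u,g)\in\cK_j(a,\theta)$. In particular Problem \ref{pb} has a solution, and $m_j$ is lower semicontinuous.
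\end{proposition}

\begin{proof}
A sequence in $X_j$ that obeys the bound in \eqref{eq:apriori} has a subsequence with $u_k\to u$ in $L^p$ and $\cQ_ju_k\rightharpoonup\cQ_ju$ in $W_0^{1,p}(\Om)$, where $u\in X_j$. With \eqref{eq:lsc}, the direct method gives $M_j(a,g)\ne\emptyset$.

For the second claim we also extract $g_k\rightharpoonup g\in Z_\theta$. For every $v\in X_j$,
\[
\cW^j_{a,g}(u)\le\liminf_k\cW^j_{a_k,g_k}(u_k)\le\limsup_k\cW^j_{a_k,g_k}(u_k)\le\cW^j_{a,g}(v).
\]
So $u\in M_j(a,g)$, and the choice $v=u$ shows that the energies converge. The integrals of $W$ and of $\Phi$ are both lower semicontinuous, so each of them converges. By \eqref{eq:RR}, $\cQ_ju_k\to\cQ_ju$ in $W^{1,p}$, and hence $u_k\to u$ in $L^q$. Along such a sequence the first term of $\cF_j$ converges and the second is lower semicontinuous.
\end{proof}

\subsection{Selecting a minimizer through the load}

This subsection concerns the local problem only.

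\begin{definition}[Selectable pairs]
A pair $(u,g)\in\cK(a,\theta)$ is \textbf{selectable} if for every $\ep>0$ there is $g'\in Z_\theta$ such that
\[
\|g'-g\|_{p'}<\ep\qquad\text{and}\qquad\|v-u\|_{W^{1,p}}<\ep\ \text{ for every }v\in M(a,g').
\]
The \textbf{exceptional set} $\Sigma$ consists of those $(a,\theta)\in(0,\infty)^2$ for which some pair in $\cK(a,\theta)$ is not selectable.
\end{definition}

The modulus and the box are not perturbed in this definition. The set $\Sigma$ depends only on $W$, $\Phi$, $\tOm$ and the family of boxes. To study it we use the \textbf{slices}
\[
S_{h,c}:=\{v\in X:\ R(v)-\langle h,v\rangle<c\},\qquad h\in\mathcal H,\ c\in\mathbb Q,
\]
where $\mathcal H\subset C_c^\infty(\tOm;\R^n)$ is a fixed countable set that is dense in $X^*$.

\begin{lemma}[Small slices]\label{le:slice}
For every $u\in X$ and $\ep>0$ there is a slice with $u\in S_{h,c}\subset\{v:\|v-u\|_{W^{1,p}}<\ep\}$.
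\end{lemma}

\begin{proof}
Choose $h_k\in\mathcal H$ with $h_k\to R'(u)$ in $X^*$, and $c_k\in\mathbb Q$ with $0<c_k-R(u)+\langle h_k,u\rangle<1/k$. Then $u\in S_{h_k,c_k}$. Any sequence $v_k\in S_{h_k,c_k}$ is bounded in $X$, and is therefore a minimizing sequence of $v\mapsto R(v)-R'(u)v$. The only minimizer of this functional is $u$. Thus $v_k\rightharpoonup u$ and $R(v_k)\to R(u)$, so $v_k\to u$ by \eqref{eq:RR}. Hence $S_{h_k,c_k}$ has the required property for large $k$.
\end{proof}

For $\eta>0$ we call $u\in X$ an \textbf{$\eta$-minimizer for $(a,g)$} if $\cW_{a,g}(u)<\min_X\cW_{a,g}+\eta$.

\begin{lemma}[Monotonicity]\label{le:mono}
Let $\tau>0$ and $h\in L^\infty$. If $u$ is an $\eta$-minimizer for $(a,g)$ and $v$ is an $\eta$-minimizer for $(a+\tau,g+\tau h)$, then
\[
R(v)-\langle h,v\rangle\le R(u)-\langle h,u\rangle+2\eta/\tau .
\]
In particular, if $M(a,g)$ meets $S_{h,c}$, then $M(a+\tau,g+\tau h)\subset S_{h,c}$ for every $\tau>0$.
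\end{lemma}

\begin{proof}
We have $\cW_{a+\tau,g+\tau h}=\cW_{a,g}+\tau(R-\langle h,\cdot\rangle)$, and $u$ and $v$ have finite energy. Add the inequalities $\cW_{a,g}(u)\le\cW_{a,g}(v)+\eta$ and $\cW_{a+\tau,g+\tau h}(v)\le\cW_{a+\tau,g+\tau h}(u)+\eta$. For minimizers, let $\eta\to0$.
\end{proof}

\begin{theorem}[Generic selection]\label{th:select}
The set $\Sigma$ is contained in a countable union of Lipschitz curves. In particular, it is meager and has Lebesgue measure zero.
\end{theorem}

\begin{proof}
Let $\mathcal B$ be the countable family of open balls in $L^{p'}(\Om;\R^n)$ with rational radii and centers in a fixed countable dense set. Write $2B$ for the ball with the same center as $B$ and twice the radius. For $h\in\mathcal H$, $c\in\mathbb Q$ and $B\in\mathcal B$, let $\Sigma_{h,c,B}$ be the set of $(a,\theta)$ such that
\begin{enumerate}[label=(\roman*)]
\item for some $g\in Z_\theta\cap B$, the set $M(a,g)$ meets $S_{h,c}$;
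\item there is no $g'\in Z_\theta\cap2B$ with $M(a,g')\subset S_{h,c}$.
\end{enumerate}

These sets cover $\Sigma$. Indeed, let $(u,g)\in\cK(a,\theta)$ violate the definition of selectability for some $\ep$. Take the slice of Lemma \ref{le:slice} and a ball $B\in\mathcal B$ containing $g$, with radius less than $\ep/3$. Then (i) and (ii) hold.

Now fix $(h,c,B)$, let $\varrho$ be the radius of $B$, and put $L:=\|h\|_\infty/r_0$. Cover $(0,\infty)$ by countably many intervals $\mathcal I$ with $|\mathcal I|\,\|h\|_{p'}<\varrho$. We claim that $\Sigma_{h,c,B}\cap(\mathcal I\times\R)$ contains no two points $(a,\theta)$ and $(a',\theta')$ with
\[
a'>a\qquad\text{and}\qquad\theta'-\theta\ge L(a'-a).
\]
Otherwise put $\tau:=a'-a$, and take $g$ from (i) at $(a,\theta)$. Then $g':=g+\tau h$ lies in $2B$, and it lies in $Z_{\theta'}$ by \eqref{eq:box}. Lemma \ref{le:mono} gives $M(a',g')\subset S_{h,c}$, which contradicts (ii) at $(a',\theta')$.

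In the coordinates $x=a$, $y=\theta-La$, any two points of $\Sigma_{h,c,B}\cap(\mathcal I\times\R)$ therefore satisfy $(x'-x)(y'-y)\le0$. Equivalently,
\[
|(x'+y')-(x+y)|\le|(x'-y')-(x-y)| .
\]
On this set $x+y$ is thus a $1$-Lipschitz function of $x-y$. Extending that function to $\R$ gives a Lipschitz curve that contains the set.
\end{proof}

\begin{remark}
Apply the area formula to the $\theta$-component of each curve. It follows that, for almost every $\theta$, there are at most countably many $a$ with $(a,\theta)\in\Sigma$.
\end{remark}

\section{Asymptotic analysis}\label{sec:asym}

In this section $(s_j,\de_j,\kappa_j)$ is a localizing sequence with limit domain $\tOm$.

\subsection{$\Gamma$-convergence of the energies}\label{ss:gamma}

Under \ref{H2} we cannot use a function $v$ as its own recovery sequence, because $I+D_jv$ is an average of deformation gradients and may have negative determinant. Instead we reproduce $\nabla v$ exactly on the support of $v$, and move the error to the region where the deformation is the identity.

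\begin{lemma}[Exact lifting]\label{le:lift}
Let $v\in X$ have compact support $S\subset\tOm$. For large $j$ there is $u_j\in X_j$ with $\cQ_ju_j=v+e_j$, where $e_j$ vanishes near $S$ and $\|e_j\|_{C^1(\R^n)}\to0$.
\end{lemma}

\begin{proof}
Choose $\chi_1,\chi_2\in C_c^\infty(\tOm)$ with $\chi_1=1$ near $S$ and $\chi_2=1$ near $S_1:=\supp\chi_1$. For $f\in L^1(S_1)$ put
\[
\cT_jf:=\cQ_j\big((1-\chi_2)\cP_jf\big).
\]
By Lemma \ref{le:P} c), $\|\cT_jf\|_{C^1(\R^n)}\le C\omega_j\|f\|_1$. For large $j$ the operator $\chi_1\cT_j$ therefore has norm at most $1/2$ on $L^1(S_1)$. So the equation $f_j=v+\chi_1\cT_jf_j$ has a solution with $\|f_j\|_1\le2\|v\|_1$.

The equation shows that $f_j\in W^{1,p}$, and hence $u_j:=\chi_2\cP_jf_j\in L^p$. For large $j$ this function is supported in $\Om_{-\de_j}$, and
\[
\cQ_ju_j=f_j-\cT_jf_j=v-(1-\chi_1)\cT_jf_j .\qedhere
\]
\end{proof}

\begin{theorem}[$\Gamma$-convergence]\label{th:gamma}
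\leavevmode
\begin{enumerate}[label=\alph*)]
\item Let $u_j\in X_j$ with $\sup_j\|D_ju_j\|_p<\infty$. Along a subsequence, $u_j\to u$ in $L^p$ and $\cQ_ju_j\rightharpoonup u$ in $W^{1,p}_0(\Om)$ for some $u\in X$, and
\[
\int_\Om W(x,u,\nabla u)\le\liminf_j\int_\Om W(x,u_j,D_ju_j),\qquad R(u)\le\liminf_j\int_\Om\Phi(D_ju_j).
\]
\item For every $v\in X$ of finite energy there are $u_j\in X_j$ with $u_j\Rightarrow v$ and $\int_\Om W(x,u_j,D_ju_j)\to\int_\Om W(x,v,\nabla v)$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) The sequence $\cQ_ju_j$ is bounded in $W^{1,p}_0(\Om)$, so a subsequence converges weakly to some $u$. By Lemma \ref{le:P} a), $\|u_j-\cQ_ju_j\|_p\le C\omega_j$. Hence $u_j\to u$ in $L^p$, and $u$ vanishes outside $\tOm$. The inequalities follow from \eqref{eq:lsc} and the convexity of $R$.

b) Suppose first that $v$ has compact support $S\subset\tOm$, and take $u_j$ from Lemma \ref{le:lift}. Then $u_j\Rightarrow v$. Under \ref{H1}, the growth bound gives convergence of the integrals. Under \ref{H2},
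\[
\int_\Om\widetilde W(I+D_ju_j)=\int_S\widetilde W(I+\nabla v)+\int_{\Om\setminus S}\widetilde W(I+\nabla e_j),
\]
and the last integrand converges uniformly to $\widetilde W(I)$.

By a diagonal argument, it remains to approximate a general $v$, in $W^{1,p}$ and in energy, by functions with compact support in $\tOm$. Under \ref{H1} this follows from the density of $C_c^\infty(\tOm)$. Under \ref{H2}, put $y:={\rm id}+v$ on $\R^n$ and $v_t:=\Psi_t\circ y\circ\Psi_t^{-1}-{\rm id}$. By \eqref{eq:push}, $v_t$ has compact support in $\tOm$. Since $v_t\circ\Psi_t=v+t(\zeta\circ y-\zeta)$, we have $v_t\to v$ in $W^{1,p}$. Finally,
\[
\int_\Om\big(\widetilde W(I+\nabla v_t)-\widetilde W(I)\big)=\int_{\tOm}\Big(\widetilde W\big(\nabla\Psi_t(y)\,\nabla y\,(\nabla\Psi_t)^{-1}\big)-\widetilde W(I)\Big)\det\nabla\Psi_t ,
\]
and \eqref{eq:ball} allows us to let $t\to0$ by dominated convergence.
\end{proof}

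\subsection{Convergence of states and controls}\label{ss:conv}

\begin{lemma}[Compactness of admissible pairs]\label{le:comp}
Let $a,\theta>0$ and $(u_j,g_j)\in\cK_j(a,\theta)$. Along a subsequence, $u_j\Rightarrow u$ and $g_j\rightharpoonup g$ in $L^{p'}$, with $(u,g)\in\cK(a,\theta)$. Consequently $\liminf_jm_j(a,\theta)\ge m(a,\theta)$.
\end{lemma}

\begin{proof}
By \eqref{eq:apriori} we may extract a subsequence as in Theorem \ref{th:gamma} a), with $g_j\rightharpoonup g\in Z_\theta$. Comparing $u_j$ with a recovery sequence for any $v\in X$ of finite energy, we get
\[
\cW_{a,g}(u)\le\liminf_j\cW^j_{a,g_j}(u_j)\le\limsup_j\cW^j_{a,g_j}(u_j)\le\cW_{a,g}(v).
\]
So $u\in M(a,g)$, and the energies converge. The two lower bounds in Theorem \ref{th:gamma} a) then force $R(\cQ_ju_j)\to R(u)$, and \eqref{eq:RR} gives $u_j\Rightarrow u$. The last claim follows by applying this to optimal pairs.
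\end{proof}

We can now prove the main result.

\begin{theorem}[Generic localization]\label{th:main}
Let Assumptions \ref{as:W} and \ref{as:cost} hold, and let $(a,\theta)\in(0,\infty)^2$ lie outside the set $\Sigma$, which is covered by countably many Lipschitz curves and is independent of the cost. Then the following hold along every localizing sequence with limit domain $\tOm$.
\begin{enumerate}[label=\alph*)]
\item For every $(u,g)\in\cK(a,\theta)$ there are $g_j\in Z_\theta$, converging strongly to $g$ in $L^{p'}$, such that $u_j\Rightarrow u$ for every choice of $u_j\in M_j(a,g_j)$.
\item $\lim_jm_j(a,\theta)=\lim_j\overline m_j(a,\theta)=m(a,\theta)$.
\item Let $(\bar u_j,\bar g_j)$ solve the nonlocal Problem \ref{pb}. Then there is a solution $(\bar u,\bar g)$ of the local problem such that, along a subsequence,
\[
\bar u_j\to\bar u\text{ in }L^q,\qquad D_j\bar u_j\to\nabla\bar u\text{ in }L^p,\qquad\bar g_j\to\bar g\text{ in }L^r\text{ for all }r<\infty .
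\]
\end{enumerate}
\end{theorem}

\begin{proof}
a) The pair $(u,g)$ is selectable. Let $g^i\in Z_\theta$ be the load given by the definition for $\ep=1/i$. By Lemma \ref{le:comp}, applied with the constant control $g^i$, there is $j_i$ such that
\[
\|\cQ_jv-u\|_{W^{1,p}}<2/i\qquad\text{for all }j\ge j_i\text{ and all }v\in M_j(a,g^i).
\]
We may take $j_i$ strictly increasing. Put $g_j:=g^i$ for $j_i\le j<j_{i+1}$, and $g_j:=g$ for $j<j_1$.

b) Apply a) to a solution $(u,g)$ of the local problem. Every choice of $u_j\in M_j(a,g_j)$ satisfies $\cF_j(u_j,g_j)\to\cF(u,g)$. Hence $\limsup_j\overline m_j\le m$. On the other hand, $m_j\le\overline m_j$, and $m\le\liminf_jm_j$ by Lemma \ref{le:comp}.

c) By Lemma \ref{le:comp}, along a subsequence $\bar u_j\Rightarrow\bar u$ and $\bar g_j\rightharpoonup\bar g$, with $(\bar u,\bar g)\in\cK(a,\theta)$. Then $m\le\cF(\bar u,\bar g)\le\lim_jm_j=m$, so the limit is optimal. The first term of the cost converges, and therefore $\int\Lambda|\bar g_j|^{p'}\to\int\Lambda|\bar g|^{p'}$. Uniform convexity gives $\bar g_j\to\bar g$ in $L^{p'}$, and the $L^\infty$ bound extends this to all $r<\infty$.
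\end{proof}

When the box contains the zero load in its interior, both parameters can be read as material constants.

\begin{corollary}[Almost every material]\label{cor:MR}
Let $g_0=0$, fix the box $Z_1$, and consider the densities $a\Phi+bW$. The conclusions of Theorem \ref{th:main} hold for all $(a,b)\in(0,\infty)^2$ outside a countable union of Lipschitz curves that is independent of the cost. This applies in particular to the densities
\[
a|Y|^2+b\big(|\cof Y|^2+T(\det Y)\big),\qquad Y=I+D^s_\de u,
\]
of Example \ref{ex:MR}.
\end{corollary}

\begin{proof}
After dividing the energy by $b$, the minimizers for the load $g\in Z_1$ form the set $M_j(a/b,g/b)$, and $g/b$ ranges over $Z_{1/b}$. In the variable $g/b$ the cost keeps its form, with weight $b^{p'}\Lambda$. The map $(a,b)\mapsto(a/b,1/b)$ is a diffeomorphism of $(0,\infty)^2$, so the preimage of $\Sigma$ is covered by countably many Lipschitz curves.
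\end{proof}

At exceptional parameters the local value is still recovered, provided that the nonlocal material is made slightly stiffer and the box slightly larger.

\begin{corollary}\label{cor:all}
For every $(a,\theta)\in(0,\infty)^2$,
\[
\lim_{t\to0^+}\limsup_{j\to\infty}|m_j(a+t^2,\theta+t)-m(a,\theta)|=0 .
\]
\end{corollary}

\begin{proof}
By Lemma \ref{le:comp}, $\liminf_jm_j(a+t^2,\theta+t)\ge m(a+t^2,\theta+t)$, and $m$ is lower semicontinuous. Conversely, let $(u,g)$ be optimal at $(a,\theta)$ and let $S_{h,c}$ contain $u$. For small $t$ we have $g+t^2h\in Z_{\theta+t}$. Lemmas \ref{le:mono} and \ref{le:comp} then give
\[
\limsup_jm_j(a+t^2,\theta+t)\le\sup_{v\in S_{h,c}}\cF(v,g+t^2h).
\]
Let $t\to0$, and then shrink the slice by Lemma \ref{le:slice}.
\end{proof}

\subsection{Rates of convergence}\label{ss:rate}

\begin{assumption}[Smooth case]\label{as:smooth}
We have $p\ge2$, $\Phi(A)=(1+|A|^2)^{p/2}$ and $W(x,u,A)=W_1(A)+V(x,u)$, with the following properties.
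\begin{enumerate}
\item $W_1\in C^2$ is quasiconvex and bounded below, and $|D^2W_1(A)|\le C(1+|A|)^{p-2}$.
\item $V$ is a bounded Carath\'eodory function, Lipschitz in $u$ uniformly in $x$.
\item $F=F(x,u)$, and $u\mapsto\int_\Om F(x,u)\,dx$ is Lipschitz on bounded subsets of $L^p$.
\end{enumerate}
\end{assumption}

This is a special case of \ref{H1}, and it includes the tracking costs of \cite{CS}. The cost $\cF_j=\cF$ is now independent of $j$, and it is Lipschitz on bounded subsets of $L^p\times L^{p'}$.

In the next three lemmas $(a,\theta)$ ranges over a fixed compact rectangle $\Pi'\subset(0,\infty)^2$, $g\in Z_\theta$ and $\eta\in(0,1]$. All constants are uniform in these data. By \eqref{eq:apriori}, the $\eta$-minimizers form a bounded subset of $X$. Put
\[
U:=W_1+a\Phi,\qquad G_A(B):=U(A+B)-U(A)-DU(A):B,\qquad\phi_A(t):=(1+|A|)^{p-2}t^2+t^p .
\]
We will use the elementary equivalence
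\begin{equation}\label{eq:breg}
\Phi(A+B)-\Phi(A)-D\Phi(A):B\simeq\phi_A(|B|).
\end{equation}
Together with Assumption \ref{as:smooth} it gives, for all compactly supported $\varphi\in W^{1,p}$,
\begin{equation}\label{eq:G}
|G_A(B)|+|B|\,|DG_A(B)|\le C\phi_A(|B|),\qquad\int G_A(\nabla\varphi)\ge c\int\phi_A(|\nabla\varphi|).
\end{equation}
We write $u^r$ for the convolution of $u$ with a standard mollifier supported in $B(0,r)$.

\begin{lemma}[Fractional differentiability]\label{le:frac}
There is $\sigma\in(0,1/3]$ such that every $\eta$-minimizer $u$ for $(a,g)$ satisfies
\[
\|u-u^r\|_{W^{1,p}(\R^n)}+r\|u^r\|_{W^{2,p}(\R^n)}\le C(r^\sigma+\eta^{1/p})\qquad\text{for }0<r\le1 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: notation.} Write $K_r=K_r(x):=x+(-r,r)^n$. For a cube $K$, let $A_K$ be the mean of $\nabla u$ on $K$, and let $\ell_K$ be the affine map with gradient $A_K$ and the same mean as $u$. Put
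\[
\osc(K):=\int_K\Phi(\nabla u)-|K|\Phi(A_K),\qquad J(r):=(2r)^{-n}\int_{\R^n}\osc(K_r(x))\,dx .
\]
By \eqref{eq:breg} and the convexity of $\Phi$,
\begin{equation}\label{eq:osc}
\int_K\phi_{A_K}(|\nabla u-A_K|)\simeq\osc(K)\le C\int_K\phi_A(|\nabla u-A|)\qquad\text{for every }A .
\end{equation}
The choice $A=0$ shows that $J\le C$. If $K$ is divided into $N^n$ congruent cubes $K'$, then
\begin{equation}\label{eq:split}
\osc(K)-\sum_{K'}\osc(K')=\sum_{K'}|K'|\big(\Phi(A_{K'})-\Phi(A_K)\big)\simeq\sum_{K'}|K'|\,\phi_{A_K}(|A_{K'}-A_K|).
\end{equation}
For $K=K_r(x)$, the integral over $x$ of the left-hand side is $(2r)^n(J(r)-J(r/N))$. In particular $J(r/N)\le J(r)$ for every $N\in\N$.

Let $d(K)\ge0$ be the supremum of $\cW_{a,g}(u)-\cW_{a,g}(u-\varphi)$ over all $\varphi\in X$ with compact support in $K$. Variations in disjoint cubes add up, so $\sum_{k\in\mathbb Z^n}d(K_{2r}(x+4rk))\le\eta$. The function $x\mapsto d(K_{2r}(x))$ is lower semicontinuous, and integration over a period gives
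\begin{equation}\label{eq:defect}
\int_{\R^n}d(K_{2r}(x))\,dx\le(4r)^n\eta .
\end{equation}

\emph{Step 2: the Caccioppoli inequality}, following \cite{Ev}. Fix $x\in\R^n$ and $r\le1$, and let $K:=K_{3r}$. Put $\ell:=\ell_K$ if $K_{2r}\subset\tOm$, and $\ell:=0$ otherwise. Let $A:=\nabla\ell$ and $z:=u-\ell$. For $r\le t<t'\le2r$ choose a cut-off $\chi\in C_c^\infty(K_{t'})$ with $\chi=1$ on $K_t$ and $|\nabla\chi|\le C/(t'-t)$. Then $\varphi:=\chi z$ belongs to $X$. With $\psi:=z-\varphi$, the definition of $d$ gives
\[
\int_{K_{t'}}\big(G_A(\nabla z)-G_A(\nabla\psi)\big)\le d(K_{2r})+C\int_{K_{2r}}|z|=:e .
\]
The function $G_A(\nabla\varphi)+G_A(\nabla\psi)-G_A(\nabla z)$ vanishes on $K_t$. So, by \eqref{eq:G},
\[
c\int_{K_t}\phi_A(|\nabla z|)\le\int G_A(\nabla\varphi)\le C\int_{K_{t'}\setminus K_t}\phi_A(|\nabla z|)+C\int_{K_{2r}}\phi_A\Big(\frac{|z|}{t'-t}\Big)+e .
\]
We fill the hole and apply the iteration lemma \cite[Lemma 6.1]{Giu}. Since $|z|\le|z/r|^2+r^2$, and $z=0$ on $K_{2r}\setminus\tOm$, we obtain with \eqref{eq:osc}
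\begin{equation}\label{eq:cacc}
\osc(K_r)\le C\int_{K_{2r}}\phi_A(|z|/r)+Cr^2|K_{2r}\cap\tOm|+Cd(K_{2r}).
\end{equation}
The first integral is at most $C\int_K\phi_{A_K}(|u-\ell_K|/r)$. This is clear if $K_{2r}\subset\tOm$. Otherwise $|K\setminus\tOm|\ge c|K|$, because $\tOm$ is Lipschitz. As $\ell_K$ is affine and $u=0$ outside $\tOm$, we then have, for $k\in\{2,p\}$,
\[
\|\ell_K\|_{L^k(K)}\le C\|\ell_K\|_{L^k(K\setminus\tOm)}\le C\|u-\ell_K\|_{L^k(K)} .
\]
Hence $\|u\|_{L^k(K)}\le C\|u-\ell_K\|_{L^k(K)}$, and it remains to note that $\phi_0\le\phi_{A_K}$.

\emph{Step 3: decay of $J$.} Let $\ep>0$. For all large $N$, for $k\in\{2,p\}$, and for all $f\in W^{1,k}(K)$ with zero mean,
\[
\int_K|f/r|^k\le\ep\int_K|\nabla f|^k+N\sum_{K'}|K'|\,\Big|\frac1{|K'|}\int_{K'}\nabla f\Big|^k .
\]
Indeed, we may take $r=1$ by scaling. If the inequality failed along a sequence $N\to\infty$, the counterexamples, normalized in $L^k$, would be bounded in $W^{1,k}$. A limit point would have norm one, zero mean and zero gradient.

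We apply this to $f=u-\ell_K$, with $N$ a multiple of $3$. By \eqref{eq:osc} and \eqref{eq:split}, the first term on the right of \eqref{eq:cacc} is at most
\[
C\ep\osc(K)+CN\Big(\osc(K)-\sum_{K'}\osc(K')\Big),
\]
with $C$ independent of $\ep$ and $N$. Integrating over $x$ and using \eqref{eq:defect}, we find
\[
J(3r/N)\le J(r)\le C\ep J(3r)+CN\big(J(3r)-J(3r/N)\big)+C(r^2+\eta).
\]
Fix $\ep$ with $C\ep=1/2$, and then fix $N$. With $\vartheta:=(CN+1/2)/(CN+1)<1$ we get
\[
J(r/N)\le\vartheta J(r)+C(r^2+\eta)\qquad\text{for }r\le3 .
\]
As $J$ is bounded, iteration yields $J(r)\le C(r^{p\sigma}+\eta)$ for $r\le3$, with some $\sigma\in(0,1/3]$.

\emph{Step 4: conclusion.} On $K_r$, both $|\nabla u^r-A_{K_{2r}}|^p$ and $r^p|\nabla^2u^r|^p$ are bounded by $Cr^{-n}\int_{K_{2r}}|\nabla u-A_{K_{2r}}|^p$. Hence
\[
\int_{K_r}\big(|\nabla u-\nabla u^r|^p+r^p|\nabla^2u^r|^p\big)\le C\osc(K_{2r}).
\]
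Integration over $x$ gives $\|\nabla u-\nabla u^r\|_p^p+r^p\|\nabla^2u^r\|_p^p\le CJ(2r)$. The lower-order terms in the statement are $O(r)$.
\end{proof}

\begin{lemma}[Nonlocal minimizers are almost local minimizers]\label{le:transfer}
There is $C$ such that the following holds for large $j$, with $\eta_j:=C\omega_j^\sigma$. For every $u_j\in M_j(a,g)$ there is an $\eta_j$-minimizer $u\in X$ for $(a,g)$ with $\|u-u_j\|_p\le\eta_j$.
\end{lemma}

\begin{proof}
We first bound the nonlocal minimum from above. Let $\bar u\in M(a,g)$, $r:=3\omega_j$ and $\tilde u:=\bar u^r\circ\Psi_{2r}^{-1}$. If $x\in\tOm+B(0,r)$, then \eqref{eq:push} gives $B(\Psi_{2r}(x),r/2)\subset\Psi_{2r}(B(x,r))\subset\tOm$. So $\tilde u$ vanishes outside $\Om_{-\de_j}$, and $\tilde u\in X_j$. By \eqref{eq:push}, Lemma \ref{le:P} a), and Lemma \ref{le:frac} with $\eta\to0$,
\[
\|\tilde u-\bar u\|_{W^{1,p}}+\|\cQ_j\tilde u-\tilde u\|_{W^{1,p}}\le\|\bar u^r-\bar u\|_{W^{1,p}}+Cr\|\bar u^r\|_{W^{2,p}}\le C\omega_j^\sigma .
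\]
The integrals of $U$ and $V$ are Lipschitz on bounded subsets of $L^p$. Therefore
\begin{equation}\label{eq:upper}
\cW^j_{a,g}(u_j)\le\cW^j_{a,g}(\tilde u)\le\min_X\cW_{a,g}+C\omega_j^\sigma .
\end{equation}

Next we turn $v:=\cQ_ju_j$ into an element of $X$. This function is bounded in $W^{1,p}_0(\Om)$, and
\[
\|v\|_{L^p(\R^n\setminus\tOm)}\le\|v-u_j\|_p\le C\omega_j .
\]
Let $N:=\lceil\omega_j^{-1/3}\rceil$ and $t:=1/N$. Among the layers $\{(i-1)t^2<\dist(\cdot,\tOm)<it^2\}$, $1\le i\le N$, there is one, called $L$, with $\int_L(1+|\nabla v|^p)\le Ct$. Let $\chi$ be the continuous function that equals $1$ on the inner side of $L$, equals $0$ on the outer side, and is affine in $\dist(\cdot,\tOm)$ on $L$. By \eqref{eq:G}, $\int G_0(\nabla((1-\chi)v))\ge0$. Moreover, $G_0(\nabla(\chi v))+G_0(\nabla((1-\chi)v))-G_0(\nabla v)$ vanishes a.e.\ outside $L$. Hence
\[
\int G_0(\nabla(\chi v))-\int G_0(\nabla v)\le C\int_L\big(1+|\nabla v|^p+t^{-2p}|v|^p\big)\le Ct .
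\]
By \eqref{eq:push}, $u:=(\chi v)\circ\Psi_t^{-1}$ belongs to $X$ and $\|u-u_j\|_p\le Ct$. A change of variables and \eqref{eq:G} give $\int G_0(\nabla u)\le\int G_0(\nabla(\chi v))+Ct$.

For $f\in W^{1,p}_0(\Om)$ we have $\int_\Om U(\nabla f)=|\Om|U(0)+\int G_0(\nabla f)$. It follows that $\cW_{a,g}(u)\le\cW^j_{a,g}(u_j)+Ct$. Since $t\le\omega_j^{1/3}\le\omega_j^\sigma$, the claim follows from \eqref{eq:upper}.
\end{proof}

We now compare the best and the worst values over $\eta$-minimizers $u$ for $(a,g)$, namely
\[
m^-_\eta(a,\theta):=\inf_{g\in Z_\theta}\inf_u\cF(u,g),\qquad m^+_\eta(a,\theta):=\inf_{g\in Z_\theta}\sup_u\cF(u,g).
\]

\begin{lemma}[Quantitative selection]\label{le:quant}
There are $\nu\in(0,1)$ and vectors $d_\eta\in\R^2$, with $|d_\eta|\le C\eta^\nu$, such that
\[
m^+_\eta(z+d_\eta)\le m^-_\eta(z)+C\eta^\nu\qquad\text{for all }z=(a,\theta)\in\Pi' .
\]
\end{lemma}

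\begin{proof}
Put $r:=\eta^{1/(n+p+3)}$ and $\tau:=r^{n+2}$, so that $\eta^{1/p}\le r$ and $\eta/\tau\le r$. Let $g\in Z_\theta$, let $u$ be an $\eta$-minimizer for $(a,g)$, and put $h:=-\dive D\Phi(\nabla u^r)$ on $\Om$. Since $\|\nabla u^r\|_\infty+r\|\nabla^2u^r\|_\infty\le Cr^{-n/p}$, we have $\|h\|_\infty\le Cr^{-n-1}$. Thus $\|\tau h\|_\infty\le Cr$, and $g+\tau h\in Z_{\theta+C_1r}$ for a uniform constant $C_1$. Set $d_\eta:=(\tau,C_1r)$.

For $f\in X$, the quantity $R(f)-\langle h,f\rangle$ differs by a constant from
\[
\int_\Om\big(\Phi(\nabla f)-\Phi(\nabla u^r)-D\Phi(\nabla u^r):(\nabla f-\nabla u^r)\big).
\]
Let $v$ be any $\eta$-minimizer for $(a+\tau,g+\tau h)$. By Lemma \ref{le:mono}, \eqref{eq:breg}, H\"older's inequality and Lemma \ref{le:frac},
\[
\int_\Om|\nabla v-\nabla u^r|^p\le C\int_\Om\phi_{\nabla u^r}(|\nabla u-\nabla u^r|)+Cr\le Cr^\sigma .
\]
Hence $\|v-u\|_{W^{1,p}}\le Cr^{\sigma/p}$, and so $\cF(v,g+\tau h)\le\cF(u,g)+Cr^{\sigma/p}$. Take the supremum over $v$, and then the infimum over $(u,g)$. This proves the lemma with $\nu:=\sigma/(p(n+p+3))$.
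\end{proof}

\begin{theorem}[Algebraic rate]\label{th:rate}
Let Assumptions \ref{as:cost} and \ref{as:smooth} hold, and let $\Pi\subset(0,\infty)^2$ be a compact rectangle. There are $\gamma>0$ and a null set $\mathcal N\subset\Pi$ such that, for $(a,\theta)\in\Pi\setminus\mathcal N$ and every localizing sequence with limit domain $\tOm$,
\[
|m_j(a,\theta)-m(a,\theta)|+|\overline m_j(a,\theta)-m(a,\theta)|=O(\omega_j^\gamma).
\]
The set $\mathcal N$ may depend on the cost, and the implied constant may depend on $(a,\theta)$.
\end{theorem}

\begin{proof}
Choose $\Pi'$ containing $\Pi$ in its interior. Clearly $m^-_\eta\le m\le m^+_\eta$. For large $j$, Lemma \ref{le:transfer} gives
\begin{equation}\label{eq:sandwich}
m^-_{\eta_j}-C\eta_j\le m_j\le\overline m_j\le m^+_{\eta_j}+C\eta_j .
\end{equation}
It therefore suffices to estimate the gap $m^+_\eta-m^-_\eta$.

The functions $m^-_\eta$ are uniformly bounded on $\Pi'$. They are also upper semicontinuous, hence measurable. To see this, fix $f$ with $\mathfrak a_i\le f_i\le\mathfrak b_i$. The minimum of $\cW_{a,g_0+\theta f}$ is finite and concave in $(a,\theta)$, hence continuous. So a fixed $u$ is an $\eta$-minimizer for $(a,g_0+\theta f)$ on an open set of parameters, and on that set $\cF(u,g_0+\theta f)$ is continuous.

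For small $\eta$ and $z\in\Pi$, Lemma \ref{le:quant} gives
\[
0\le m^+_\eta(z)-m^-_\eta(z)\le\Delta_\eta(z):=m^-_\eta(z-d_\eta)-m^-_\eta(z)+C\eta^\nu .
\]
The symmetric difference of $\Pi$ and $\Pi-d_\eta$ has measure at most $C|d_\eta|$, so $\int_\Pi\Delta_\eta\,dz\le C\eta^\nu$. Hence $\sum_{k\ge k_0}2^{k\nu/2}\Delta_{2^{-k}}$ is integrable on $\Pi$ for large $k_0$, and it is finite outside a null set $\mathcal N$.

The gap is non-decreasing in $\eta$. For $z\notin\mathcal N$ it follows that $m^+_\eta(z)-m^-_\eta(z)=O(\eta^{\nu/2})$ as $\eta\to0$. By \eqref{eq:sandwich}, the theorem holds with $\gamma=\sigma\nu/2$.
\end{proof}

\subsection{Failure of localization along curves}\label{ss:fail}

In both examples below, $p=2$, $\Phi(A)=1+|A|^2$, $W=V(u)$ and $Z_\theta=\{g:|g_i|\le\theta\}$. The costs are of tracking type, so Assumption \ref{as:smooth} holds. The first example describes an adhesive film, with $\theta$ equal to the load at which it first detaches.

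\begin{proposition}[Failure as $\de\to0^+$]\label{pr:ex1}
Let $\Om=B(0,1)$ and $V(u)=\sum_i\min\{|u_i|,1\}$. There is a convex function $a^*:(0,1)\to(0,\infty)$ with the following property. For each $\theta\in(0,1)$ there is a cost $\|u-u^*\|_2^2+\lambda\|g\|_2^2$, $\lambda>0$, such that
\[
\liminf_jm_j(a^*(\theta),\theta)>m(a^*(\theta),\theta)
\]
along every sequence of type \ref{L1}.
\end{proposition}

\begin{proof}
Put $H(u):=\theta\sum_i|u_i|-V(u)$ and
\[
a^*(\theta):=\sup_{u\in X\setminus\{0\}}\frac{\int_\Om H(u)}{\|\nabla u\|_2^2}.
\]
This is a supremum of affine functions of $\theta$. The quotient is positive at large multiples of any $u\ne0$. Choose $k>2$ with $X\subset L^k$. Then $H(u)\le C\min\{|u|,|u|^k\}$, so the quotient is at most $C\min\{\|\nabla u\|_2^{-1},\|\nabla u\|_2^{k-2}\}$. Thus $0<a^*(\theta)<\infty$, and maximizing sequences are bounded and bounded away from zero. By Rellich's theorem the supremum is attained at some $u^*\ne0$.

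Let $a=a^*(\theta)$. For $g\in Z_\theta$ and $u\in X$,
\[
\cW_{a,g}(u)-\cW_{a,g}(0)\ge a\|\nabla u\|_2^2-\int_\Om H(u)\ge0 .
\]
Both inequalities are equalities for $u=u^*$ and $g^*_i:=\theta\operatorname{sign}u^*_i$. So $(u^*,g^*)\in\cK(a,\theta)$. For small $\lambda$ this gives $m(a,\theta)\le\lambda\|g^*\|_2^2<\|u^*\|_2^2$. It now suffices to show that $u_j\to0$ in $L^2$ whenever $(u_j,g_j)\in\cK_j(a,\theta)$.

Suppose not. By Lemma \ref{le:comp}, along a subsequence $v_j:=\cQ_ju_j$ converges in $W^{1,2}$ to some $u\ne0$. Comparing $u_j$ with $0$ gives $a\|\nabla v_j\|_2^2\le\int H(u_j)$. The function $v_j$ vanishes outside the ball of radius $r_j:=1-(1-b_0)\de_j$. Testing the definition of $a^*$ with $v_j(r_j\,\cdot)$ gives $\int H(v_j)\le ar_j^2\|\nabla v_j\|_2^2$. As $H$ is Lipschitz,
\[
c\,\de_j\le a(1-r_j^2)\|\nabla v_j\|_2^2\le C\|u_j-v_j\|_2 .
\]
On the other hand $P^s$ is even, so Lemma \ref{le:symbol} gives $|P^s(\xi)-1|\le C\min\{|\xi|,|\xi|^2\}$. Since $\nabla v_j$ converges in $L^2$,
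\[
\de_j^{-1}\|u_j-v_j\|_2\le C\big\|\min\{1,\de_j|\xi|\}\,\widehat{\nabla v_j}\big\|_2\to0,
\]
which is a contradiction.
\end{proof}

The second example shows that varying the box alone does not suffice.

\begin{proposition}[Failure as $s\to1^-$]\label{pr:ex2}
Let $n=1$, $\Om=(-\de,\pi+\de)$, $V(u)=-\min\{u^2,1\}$ and $\cF(u,g)=\|u\|_2^2+\|g\|_2^2$. Along every sequence of type \ref{L2} with $\kappa_j\le1$,
\[
\liminf_jm_j(1,\theta)>0=m(1,\theta)\qquad\text{for all }\theta>0 .
\]
\end{proposition}

\begin{proof}
Here $\tOm=(0,\pi)$, so $\|u\|_2\le\|u'\|_2$ on $X$. Hence $(0,0)\in\cK(1,\theta)$ and $m(1,\theta)=0$.

Suppose that $m_j(1,\theta)\to0$ along a subsequence, and let $(u_j,g_j)$ be optimal. By Lemma \ref{le:comp}, $u_j\Rightarrow0$. We may take $s_0=3/4$, so Lemma \ref{le:P} a) gives $u_j\to0$ uniformly. Let $\varphi$ equal $\sin x$ on $(0,\pi)$ and zero elsewhere, so that $\varphi\in X_j$. For large $j$ and small $|t|$, the function $t\mapsto\cW^j_{1,g_j}(u_j+t\varphi)$ is a quadratic polynomial with leading coefficient $\|\cQ_j\varphi'\|_2^2-\|\varphi\|_2^2$. This coefficient is negative, because $\|\varphi'\|_2=\|\varphi\|_2$ and $|\widehat{Q^s}(\xi)|<1$ for $\xi\ne0$. This contradicts the minimality of $u_j$.
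\end{proof}

By Theorem \ref{th:main}, $\Sigma$ contains a curve in both examples. The dimension bound in Theorem \ref{th:select} is therefore optimal.

\section{Conclusion and future work}\label{sec:concl}

With distributed controls in a box with non-empty interior, non-uniqueness of the state obstructs localization only along countably many curves of parameters $(a,\theta)$. Theorem \ref{th:select} does not refer to the nonlocal model. The proof of Theorem \ref{th:main} therefore applies, with the same exceptional set, to any other approximation of the energy for which minimizers exist and Lemma \ref{le:comp} holds.

Our argument does not decide whether a prescribed pair $(a,\theta)$ is exceptional, and a criterion that can be checked for a given material would be useful. It also relies on the density of the load directions in $X^*$. This fails for controls supported in a subdomain and for the boundary forces of \cite{LSW,SS}.

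Finally, we have not tried to optimize the exponent in Theorem \ref{th:rate}. A rate for Mooney--Rivlin materials remains open, since the proof of Lemma \ref{le:frac} uses additive variations, which need not preserve the sign of the determinant.

\begin{thebibliography}{99}

\bibitem{Ball77} J.~M. Ball, Convexity conditions and existence theorems in nonlinear elasticity, \emph{Arch. Rational Mech. Anal.} 63 (1977).

\bibitem{Ball02} J.~M. Ball, Some open problems in elasticity, in \emph{Geometry, Mechanics, and Dynamics}, Springer, 2002.

\bibitem{BCM21} J.~C. Bellido, J. Cueto and C. Mora-Corral, $\Gamma$-convergence of polyconvex functionals involving $s$-fractional gradients to their local counterparts, \emph{Calc. Var. Partial Differential Equations} 60 (2021).

\bibitem{BCM23} J.~C. Bellido, J. Cueto and C. Mora-Corral, Non-local gradients in bounded domains motivated by continuum mechanics: fundamental theorem of calculus and embeddings, \emph{Adv. Nonlinear Anal.} 12 (2023).

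\bibitem{BCM24} J.~C. Bellido, J. Cueto and C. Mora-Corral, Minimizers of nonlocal polyconvex energies in nonlocal hyperelasticity, \emph{Adv. Calc. Var.} 17 (2024).

\bibitem{CKS23} J. Cueto, C. Kreisbeck and H. Sch\"onberger, A variational theory for integral functionals involving finite-horizon fractional gradients, \emph{Fract. Calc. Appl. Anal.} 26 (2023).

\bibitem{CKS25} J. Cueto, C. Kreisbeck and H. Sch\"onberger, $\Gamma$-convergence involving nonlocal gradients with varying horizon: recovery of local and fractional models, \emph{Nonlinear Anal. Real World Appl.} (2025). Numbering as in arXiv:2404.18509.

\bibitem{CS} J. Cueto and J.~M. Siktar, Localization for nonlocal gradient-based optimal control problems, arXiv:2605.09220.

\bibitem{DKMS} C. De Filippis, J. Kristensen, G. Mingione and A. Strong, The singular set of minima of multiple integrals, arXiv:2609.11546.

\bibitem{Ev} L.~C. Evans, Quasiconvexity and partial regularity in the calculus of variations, \emph{Arch. Rational Mech. Anal.} 95 (1986).

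\bibitem{FM} I. Fonseca and S. M\"uller, $\mathcal A$-quasiconvexity, lower semicontinuity, and Young measures, \emph{SIAM J. Math. Anal.} 30 (1999).

\bibitem{Giu} E. Giusti, \emph{Direct Methods in the Calculus of Variations}, World Scientific, 2003.

\bibitem{HST} Z. Han, J. Scott and X. Tian, On optimal convergence rates for parametrized variational problems with applications to nonlocal models, arXiv:2611.09011.

\bibitem{KM} J. Kristensen and G. Mingione, The singular set of Lipschitzian minima of multiple integrals, \emph{Arch. Ration. Mech. Anal.} 184 (2007).

\bibitem{LM} M.~B. Lignola and J. Morgan, Stability of regularized bilevel programming problems, \emph{J. Optim. Theory Appl.} 93 (1997).

\bibitem{LSW} L. Lubkoll, A. Schiela and M. Weiser, An optimal control problem in polyconvex hyperelasticity, \emph{SIAM J. Control Optim.} 52 (2014), 1403--1422.

\bibitem{MSS} T. Mengesha, A.~J. Salgado and J.~M. Siktar, On the optimal control of a linear peridynamics model, \emph{Appl. Math. Optim.} 88 (2023).

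\bibitem{Roy} J.~O. Royset, On stability in optimistic bilevel optimization, arXiv:2408.13323.

\bibitem{SS} A. Schiela and M. Stoecklein, Optimal control of static contact in finite strain elasticity, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020), 95.

\bibitem{Sik} J.~M. Siktar, On convergence of solutions to nonlocal optimal control problems with quasi-minimization constraints, arXiv:2607.21822.

\bibitem{Ste} C. Stegall, Optimization of functions on certain subsets of Banach spaces, \emph{Math. Ann.} 236 (1978).

\bibitem{Str} M. Struwe, The existence of surfaces of constant mean curvature with free boundaries, \emph{Acta Math.} 160 (1988).

\bibitem{Zaj} L. Zaj\'{\i}\v{c}ek, On the differentiation of convex functions in finite and infinite dimensional spaces, \emph{Czechoslovak Math. J.} 29 (1979).

\end{thebibliography}

\end{document}
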